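\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newcommand{\card}[1]{\lVert #1 \rVert}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\optav}{\textnormal{opt-$\cale$-CCAV}}
\newcommand{\optdv}{\textnormal{opt-$\cale$-CCDV}}
\newcommand{\uav}{\textnormal{$\cale$-CCUAV}}

\newcommand{\PROBLEM}[2]{
\begin{center}\small
\begin{tabular}{lp{0.76\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{#1}}\\
\midrule
#2\\
\bottomrule
\end{tabular}
\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\title{Approximability Dichotomies for Voter Control under Scoring Rules}
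\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bui, Chavrimootoo, Le, and Nguyen asked for dichotomy theorems on the approximability of electoral control. We prove such theorems for constructive control by adding and by deleting unweighted voters. For adding voters we classify every pure scoring rule: with $m$ candidates, the problem is either approximable within $O(\log m)$ or, unless $\PP=\NP$, not approximable within any factor. The algorithms are deterministic except for one family of rules, which has deterministic approximations if and only if Exact Matching is in $\PP$. For deleting voters we classify the pure scoring rules in which all but constantly many positions score equally: the problem is either approximable within a constant factor or $\NP$-hard to approximate within $N^{1-\varepsilon}$, where $N$ counts candidates and votes. If $\PP\neq\NP$, this second dichotomy does not extend to all pure scoring rules, even when logarithmic ratios are allowed.
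\end{abstract}

\section{Introduction}

The chair of an election can change its outcome by deciding who takes part. Since the work of Bartholdi, Tovey, and Trick~\cite{BTT92}, a voting rule has been called resistant to such \emph{control} if it is $\NP$-hard to decide whether the chair can succeed within a given budget. By this standard nearly every pure scoring rule resists voter control. Hemaspaandra, Hemaspaandra, and Schnoor~\cite{HHS14} proved this for adding voters, and Hemaspaandra and Schnoor~\cite{HS16} proved it for deleting voters.

Resistance offers little protection if the chair can succeed by spending slightly more than the minimum. Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN25} therefore studied which control problems can be approximated under plurality, approval, and Condorcet. They showed that constructive voter control is Log-APX-complete under approval and inapproximable under Condorcet. As a more ambitious goal, they proposed dichotomy theorems that settle approximability for whole classes of rules. In this paper we prove what are, to our knowledge, the first such theorems for voter control.

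\paragraph{Contributions}
Table~\ref{table:results} summarizes our results. They concern unweighted votes and the unique-winner model, and the lower bounds assume $\PP\neq\NP$.

Our main result, Theorem~\ref{t:adding}, classifies \emph{all} pure scoring rules for control by adding voters. The boundary differs from the one for the decision problem. The rules $(3,2,1,0,\ldots,0)$, $(4,3,2,1,0,\ldots,0)$, and $(3,1,1,1,0,\ldots,0)$ all lie on the hard side of the dichotomy of~\cite{HHS14}. Under the first, the chair can efficiently get within an additive constant of the optimum. Under the second, no approximation is possible. Under the third, a randomized algorithm gets within an additive constant, while a deterministic approximation with any ratio exists if and only if Exact Matching is in $\PP$.

For deleting voters, Theorem~\ref{t:deleting} classifies the \emph{almost constant} rules, in which all but a fixed number of positions score equally. As decision problems, deleting voters under a rule and adding voters under its negated reversal have the same complexity~\cite{HS16}. This duality fails for approximation. For example, deletion under $(0,\ldots,0,-1,-2,-3,-4)$ can be solved within an additive constant. Beyond almost constant rules, we show that deletion under Borda is inapproximable, and that some pure scoring rule has intermediate complexity (Theorem~\ref{t:ladner}).

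\begin{table}[ht]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Pure scoring rule & Adding voters & Deleting voters\\
\hline\hline
First-last & Exact & Exact\\
\hline
Top, simple & $\OPT+O(1)$ $^\dagger$ & Ratio $O(1)$ $^\ddagger$\\
Top, not simple & Inapprox. & Ratio $O(1)$ $^\ddagger$\\
\hline
Bottom, simple & Ratio $O(1)$ $^{\dagger\,\ddagger}$ & $\OPT+O(1)$\\
Bottom, not simple & Inapprox. & $\OPT+O(1)$\\
\hline
Mixed, not first-last & Inapprox. & No ratio $N^{1-\varepsilon}$\\
\hline
Not almost constant, two values & Ratio $O(\log m)$ & Ratio $O(\log m)$\\
Not almost constant, more values & Inapprox. & Can be intermediate\\
\hline
\end{tabular}
\caption{Approximability of constructive voter control, for the classes of Definition~\ref{d:classes}. The first-last and two-value rows follow from~\cite{HHS14,HS16,BCLN25}; Section~\ref{s:related} lists other known special cases. $\dagger$:~Randomized if the rule is exceptional. $\ddagger$:~APX-hard unless the weights are $\{1\}$ or $\{1,1\}$.}
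\label{table:results}
\end{table}

\section{Preliminaries}

We first define the voting rules and the control problems, and then fix our conventions on approximation. We write $\card{X}$ for the size of a set or multiset $X$.

\subsection{Elections and Election Systems}

An \emph{election} $(C,V)$ has a set $C$ of $m$ candidates and a collection (multiset) $V$ of votes, each a linear order on $C$. A \emph{pure scoring rule}~\cite{BD10,HHS14} is given by a sequence $s_1,s_2,\ldots$ of rationals, where $s_m$ is computable in time polynomial in $m$. For $m$ candidates, sort $s_1,\ldots,s_m$ as $\alpha_1\geq\cdots\geq\alpha_m$. A vote gives $\alpha_i$ points to its $i$th candidate, and the candidates with the most points win. We write $\score_X(c)$ for the points that $c$ gets from the votes in $X$.

\begin{definition}\label{d:classes}
A pure scoring rule is \emph{two-valued} if its sequence takes at most two values. It is \emph{almost constant} if all but finitely many terms are equal. In that case we shift and scale the sequence so that those terms are $0$ and the others are integers with greatest common divisor $1$. The multiset of nonzero terms is the \emph{signature}, and $r$ denotes its size. Suppose that $r\geq1$.
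\begin{enumerate}
\item The rule is a \emph{top} rule if all entries of the signature are positive, a \emph{bottom} rule if all are negative, and \emph{mixed} otherwise. \emph{First-last} is the mixed rule with signature $\{1,-1\}$.
\item The \emph{weights} of a top or bottom rule are the absolute values of the entries.
\item A top or bottom rule is \emph{simple} if all weights are equal, or $r\leq3$, or $r=4$ and three weights are equal.
\item A simple rule is \emph{exceptional} if $r=4$ and its largest weight is more than twice its smallest.
\end{enumerate}
\end{definition}

The rule is always fixed. Constants, including the exponents of running times, may depend on it.

\subsection{Electoral Control Problems}

We use the optimization problems of~\cite{BCLN25}. Candidates other than $p$ are called \emph{rivals}.

\PROBLEM{Minimum Constructive Control by Adding Voters (\optav)}{
\textbf{Given:} & Candidates $C$, registered votes $V$, unregistered votes $W$, and $p\in C$.\\
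\textbf{Solution:} & A collection $X\subseteq W$ such that $p$ is the unique $\cale$ winner of $(C,V\cup X)$.\\
\textbf{Measure:} & $1+\card{X}$.}

In \optdv\ there is no $W$, and a solution is a collection $X\subseteq V$ such that $p$ is the unique winner of $(C,V-X)$. The measure is the same. The ``unlimited'' problem \uav\ asks whether an instance of \optav\ has any solution. We write $\OPT$ for the least size of a solution, and $N$ for the total number of candidates and votes.

Instances with a bounded number of candidates can be solved exactly, by trying all choices of how many copies of each order to add or delete. So for almost constant rules we assume that the scoring vector contains the whole signature and a zero. We then describe a vote by saying which candidates receive the entries of the signature.

\subsection{Approximations and Hardness}

An $f$-approximation algorithm runs in polynomial time and, whenever a solution exists, outputs one whose measure is at most $f$ times the optimal measure. A randomized one must do so with probability at least $2/3$. A problem is \emph{inapproximable} if it has no deterministic $f$-approximation algorithm for any $f$. In particular, if \uav\ is not in $\PP$, then \optav\ is inapproximable.

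Most of our reductions start from the following $\NP$-complete problem~\cite{Kar72}.

\PROBLEM{Three-Dimensional Matching (3DM)}{
\textbf{Given:} & Disjoint sets $D_1,D_2,D_3$ of size $k$, and a set of triples in $D_1\times D_2\times D_3$.\\
\textbf{Question:} & Are there $k$ triples that contain every element exactly once?}

We also need a problem of Papadimitriou and Yannakakis~\cite{PY82}.

\PROBLEM{Exact Matching}{
\textbf{Given:} & A graph with red and blue edges, and an integer $k_1$.\\
\textbf{Question:} & Is there a perfect matching with exactly $k_1$ red edges?}

Exact Matching has a randomized polynomial-time algorithm~\cite{MVV87}. A deterministic one has been announced for bipartite graphs~\cite{Du26}, but the general problem is not known to be in $\PP$ (see~\cite{Goe26}). A decision procedure also finds the matching, by testing edge deletions one at a time.

\section{Approximations}

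In this section we give all of our algorithms. To \emph{guess} an object means to try each of polynomially many possibilities. Every algorithm checks the collections it produces and outputs the smallest solution among them, so it suffices to analyze the correct guess.

\subsection{Two-Valued Rules and First-Last}

These cases are essentially known, and we include them for completeness.

\begin{proposition}\label{p:known}
Both \optav\ and \optdv\ have $O(\log m)$-approximation algorithms if $\cale$ is two-valued, and can be solved exactly in polynomial time if $\cale$ is first-last.
\end{proposition}
\begin{proof}
Under a two-valued rule each vote acts as an approval ballot, so the $O(\log m)$-approximations for approval~\cite{BCLN25} apply. For first-last we use the network view of~\cite{HHS14}. Regard each vote as an arc from its first to its last candidate. Scores are then given by the incidence matrix of a digraph, which is totally unimodular. Guess the final score $\sigma$ of $p$, require every rival to have score at most $\sigma-1$, and find an optimal vertex of the resulting linear program.
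\end{proof}

\subsection{Loads and Rounding}

For the rest of this section, $\cale$ is a top or bottom rule. Let $S$ be the sum of its weights, and let $\Delta=2S$. A vote \emph{marks} a candidate with weight $w>0$ if it gives that candidate $\pm w$ points. A \emph{$p$-vote} is a vote that marks $p$. The \emph{load} $\ell_X(c)$ is the total weight with which the votes in $X$ mark $c$, and we put
\[
h_X(c)=\ell_X(p)-\ell_X(c).
\]
Adding $X$ changes the lead of $p$ over $c$ by $h_X(c)$ under a top rule and by $-h_X(c)$ under a bottom rule. If $X$ consists of $p$-votes, then $\ell_X(p)\geq\card{X}$.

Let $H$ be a set of rivals of bounded size. The \emph{$H$-type} of a vote records the weight, possibly $0$, that it puts on each member of $H\cup\{p\}$. The \emph{census} of $X$ is the vector $\nu$ that counts its votes of each type, and $|\nu|$ is the sum of its entries. The census determines $\card{X}$ and the loads on $H\cup\{p\}$. There are boundedly many types, so both $H$ and a census can be guessed. Loads and censuses extend linearly to fractional collections of votes.

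The following lemma is an application of the Beck--Fiala method~\cite{BF81}.

\begin{lemma}\label{l:round}
Suppose we are given a collection $P$ of $p$-votes, a set $H$, an integer census $\nu$, and a closed interval $J_c$ for each rival $c\notin H$. If some $x\in[0,1]^P$ has census $\nu$ and satisfies $\ell_x(c)\in J_c$ for all these $c$, then in polynomial time we can find $X\subseteq P$ with census $\nu$ such that each $\ell_X(c)$ is within distance $\Delta$ of $J_c$.
\end{lemma}
\begin{proof}
Find such an $x$ by linear programming. Let $F$ consist of the votes $v$ with $0<x_v<1$, and suppose that $F$ is nonempty. Since $\nu$ is integral, a type that occurs in $F$ occurs at least twice, so at most $\card{F}/2$ types occur. The loads of $F$ sum to $S\card{F}$, so fewer than $\card{F}/2$ candidates have $\ell_F(c)>\Delta$. Hence some nonzero direction supported on $F$ preserves both the census and the loads of these candidates. Move $x$ in that direction until another coordinate reaches $0$ or $1$, and repeat. The load of $c$ is unchanged while $\ell_F(c)>\Delta$, and afterwards it changes by at most $\Delta$ in total.
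\end{proof}

\subsection{Simple Rules and Voter Addition}

Rounding may leave $p$ a few points short. The following collections repair this error.

\begin{definition}
A \emph{reserve} is a collection $R$ of $p$-votes such that $\Delta\leq\card{R}\leq2\Delta$ and $h_R(c)\geq0$ for every rival $c$. A collection is \emph{reserve-free} if it contains no reserve.
\end{definition}

We show that reserve-free collections have enough structure to be handled exactly.

\begin{lemma}\label{l:structure}
For every reserve-free collection $Y$ of $p$-votes, there are $Y_0\subseteq Y$ and a set $H$ of rivals, both of size $O(1)$, such that every vote in $Y-Y_0$ marks some member of $H$ more heavily than it marks $p$. If $\cale$ is simple and not exceptional, we can also ensure that all votes in $Y-Y_0$ that mark two rivals outside $H$ have the same $H$-type.
\end{lemma}
\begin{proof}
Let $U_v$ be the set of rivals that $v$ marks more heavily than $p$. Choose a maximal $Y_0\subseteq Y$ whose sets $U_v$ are pairwise disjoint, and let $H$ be their union. By maximality, $U_v$ meets $H$ for each $v\in Y-Y_0$. It remains to bound $\card{Y_0}$.

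Join two votes $v,v'\in Y_0$ if $v$ marks a member of $U_{v'}$ or vice versa. This graph has at most $(r-1)\card{Y_0}$ edges, so by Tur\'an's theorem it has an independent set of size at least $\card{Y_0}/(2r-1)$. An independent set $R$ of size $\Delta$ would be a reserve. Indeed, a rival in $U_v$ with $v\in R$ is marked only once in $R$, so its load is at most $S\leq\ell_R(p)$. Any other rival is marked no more heavily than $p$ by each vote of $R$. Thus $\card{Y_0}<(2r-1)\Delta$.

The second claim is vacuous if all weights are equal or $r\leq3$. So let $r=4$, and let the two distinct weights be $a$ and $b$, where $b<a\leq2b$. For $c\in H$, let $G_c$ be the multigraph on the rivals outside $H$ whose edges are the votes in $Y-Y_0$ that mark $c$ and two such rivals. These votes mark $c$ with $a$ and $p$ with $b$.

Suppose that two different graphs $G_c$ and $G_{c'}$ each contain a matching of size $\Delta$. Together these $2\Delta$ votes put load $2\Delta b$ on $p$, load $\Delta a\leq2\Delta b$ on each of $c$ and $c'$, and load at most $2a\leq\Delta a$ on anyone else. They would form a reserve. Hence all but at most one of the graphs $G_c$ have a vertex cover of size less than $2\Delta$. Add these covers to $H$. The votes that still mark two rivals outside $H$ lie in a single $G_c$, and so have the same type.
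\end{proof}

\begin{lemma}\label{l:exact}
Let $\cale$ be simple. Given a collection $P$ of $p$-votes and integers $e_c$, call $Y\subseteq P$ \emph{admissible} if $h_Y(c)\leq e_c$ for every rival $c$. In polynomial time, with an oracle for Exact Matching if $\cale$ is exceptional, we can compute a list of admissible collections with the following property. For each reserve-free admissible $Y^*$, the list contains a $Y$ with $\card{Y}=\card{Y^*}$ and $\ell_Y(p)=\ell_{Y^*}(p)$.
\end{lemma}
\begin{proof}
Guess the sets $Y_0$ and $H$ that Lemma~\ref{l:structure} gives for $Y^*$, and the census $\nu$ of $Y^*-Y_0$. Let $Q$ consist of the votes in $P-Y_0$ whose type $\tau$ has $\nu_\tau>0$. We seek $Y_1\subseteq Q$ with census $\nu$ such that $Y_0\cup Y_1$ is admissible. The census guarantees the constraints for $H$. It also fixes the load of $p$, so the constraint for a rival outside $H$ becomes a lower bound on its load. Every vote in $Q$ marks $p$ and, more heavily, a member of $H$. In particular, $Q$ is empty if all weights are equal.

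Suppose that $r\leq3$. Then each vote in $Q$ marks at most one rival outside $H$, with a weight determined by its type. Group the votes by that rival, with one more group for the votes that mark none. For each group, list the censuses of the subcollections that meet its lower bound. Dynamic programming over the groups then finds one census per group with total $\nu$.

Now suppose that $r=4$ and exactly three weights are equal. The two unequal marks mentioned above include the fourth weight, so all marks outside $H\cup\{p\}$ have the repeated weight. View $Q$ as the edge set of a multigraph on the rivals outside $H$. If votes of type $\tau$ lack one endpoint, use a new vertex $u_\tau$ for it. If they lack both, use new vertices $u_\tau$ and $u'_\tau$. Our task is to select edges with census $\nu$ so that each vertex $u$ meets at least a given number $d_u\geq0$ of them, where $d_u=0$ for the new vertices.

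We use a version of Tutte's gadget~\cite{Tut54}.
\begin{itemize}
\item For each edge $e=uv$, create two adjacent nodes $e_u$ and $e_v$.
\item For each vertex $u$, create $\deg(u)-d_u$ \emph{slots}, each adjacent to all nodes $e_u$.
\item If there are $q$ slots in total, create $q-2(\card{Q}-|\nu|)$ \emph{absorbers}, each adjacent to all slots.
\end{itemize}
For a correct guess these numbers are nonnegative. A perfect matching \emph{selects} $e$ if it pairs $e_u$ with $e_v$. Each unselected edge uses one slot at each endpoint. So the possible selections are exactly the sets of $|\nu|$ edges that meet the degree bounds.

If $\cale$ is not exceptional, every type $\tau$ in $Q$ except at most one has a vertex $u_\tau$. When building the gadget, set $d_{u_\tau}=\nu_\tau$ and do not join the slots of $u_\tau$ to the absorbers. This forces exactly $\nu_\tau$ selected edges of type $\tau$, and the total $|\nu|$ fixes the count of the last type. One perfect matching computation~\cite{Edm65} finishes the task.

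If $\cale$ is exceptional, give the edge $e_ue_v$ cost $(\card{Q}+1)^i$ when $e$ has the $i$th type, and give all other edges cost $0$. The total cost of a perfect matching encodes the census, and all costs are polynomially bounded. Color the edges of cost $0$ blue. Replace each edge of cost $\omega>0$ by a path of $2\omega-1$ edges that alternates between red and blue, starting with red. Prescribing the total cost is now an instance of Exact Matching.
\end{proof}

\begin{theorem}\label{t:add-alg}
Let $\cale$ be simple. In polynomial time, with an oracle for Exact Matching if $\cale$ is exceptional, we can find a solution to any solvable instance of \optav\ of size at most $\OPT+4S$ if $\cale$ is a top rule, and at most $(S+1)\OPT$ if $\cale$ is a bottom rule.
\end{theorem}
\begin{proof}
Let $P$ consist of the $p$-votes in $W$, let $W_0=W-P$, and let $X^*$ be an optimal solution. Put $d_c=\score_V(c)-\score_V(p)+1$.

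First let $\cale$ be a top rule. Votes in $W_0$ never help, so $X^*\subseteq P$. A collection $X\subseteq P$ is a solution exactly if $h_X(c)\geq d_c$ for all rivals $c$. Equivalently, $P-X$ is admissible for $e_c=h_P(c)-d_c$. So if $P-X^*$ is reserve-free, Lemma~\ref{l:exact} yields an optimal solution.

Otherwise, guess a reserve $R\subseteq P-X^*$, and let $H$ be the set of rivals it marks. Guess the census of $X^*$, which fixes $\sigma=\ell_{X^*}(p)$. Apply Lemma~\ref{l:round} to $P-R$ with $J_c=(-\infty,\sigma-d_c]$. We obtain $X$ of size $\OPT$ with $h_X(c)\geq d_c$ for $c\in H$ and $h_X(c)\geq d_c-\Delta$ for all other rivals. We have $h_R(c)\geq0$ for $c\in H$, and $h_R(c)=\ell_R(p)\geq\Delta$ for all other rivals. Thus $X\cup R$ is a solution of size at most $\OPT+2\Delta$.

Now let $\cale$ be a bottom rule. For $Y\subseteq P$ and $Z\subseteq W_0$, the collection $Y\cup Z$ is a solution exactly if
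\begin{equation}\label{e:bottom}
\ell_Z(c)\geq d_c+h_Y(c)\qquad\text{for every rival }c.
\end{equation}
The collection $Y^*=X^*\cap P$ is reserve-free, since removing a reserve would preserve~\eqref{e:bottom}. It is also admissible for $e_c=\ell_{W_0}(c)-d_c$. So Lemma~\ref{l:exact} gives an admissible $Y$ with $\card{Y}\leq\OPT$ and $\ell_Y(p)=\sigma$, where $\sigma=\ell_{X^*}(p)$.

Start with $Z=\emptyset$. While~\eqref{e:bottom} fails for some $c$, add an unused vote of $W_0$ that marks $c$. One exists because $Y$ is admissible. Each step lowers the total violation by at least $1$. Since $\ell_{X^*}(c)\geq d_c+\sigma$ for every rival, the number of steps is at most
\[
\sum_{c\neq p}\max\{0,d_c+\sigma\}\leq\sum_{c\neq p}\ell_{X^*}(c)\leq S\cdot\OPT.\qedhere
\]
\end{proof}

\subsection{Top and Bottom Rules and Voter Deletion}

When every vote may be deleted, the $p$-votes that are kept can be scaled down almost proportionally without harming $p$. This creates room for rounding, and so we need not assume that the rule is simple. The scaling step uses a sign-compatible decomposition in the style of Graver~\cite{Gra75}. It rests on Gordan's lemma: the integer points of a rational polyhedral cone are the nonnegative integer combinations of finitely many of them (see~\cite[Section~16.4]{Sch86}).

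\begin{theorem}\label{t:del-alg}
In deterministic polynomial time, we can find a solution to any solvable instance of \optdv\ of size at most $(S+1)\OPT$ if $\cale$ is a top rule, and at most $\OPT+O(1)$ if $\cale$ is a bottom rule.
\end{theorem}
\begin{proof}
Let $P$ consist of the $p$-votes in $V$, and let $V_0=V-P$. Fix an optimal solution, let $Y^*$ be the $p$-votes that it \emph{keeps}, and let $y=\card{Y^*}$. Let $H$ be the set of rivals with $\ell_{Y^*}(c)>y/2$. Then $\card{H}\leq2S$, so we can guess $H$ and the census $\nu$ of $Y^*$.

First let $\cale$ be a top rule, and put $\sigma=\ell_{Y^*}(p)$. We find $Y\subseteq P$ with census $\nu$ and $\ell_Y(c)<\sigma$ for every rival. If $y\leq2\Delta$, we guess $Y^*$ itself. Otherwise we apply Lemma~\ref{l:round} with $J_c=[0,y/2]$, which suffices because $y/2+\Delta<y\leq\sigma$. Delete $P-Y$, which has at most $\OPT$ votes. Then, while some rival has score at least $\sigma$, delete a vote of $V_0$ that marks it. One exists because $\ell_Y(c)<\sigma$. The number of these deletions is at most
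\[
\sum_{c\neq p}\max\{0,\ell_V(c)-\sigma+1\}.
\]
The optimal solution also brings every rival below $\sigma$, so this sum is at most $S\cdot\OPT$.

Now let $\cale$ be a bottom rule. Deleting a vote of $V_0$ never helps. Keeping $V_0\cup Y$ makes $p$ the unique winner exactly if $h_Y(c)\leq e_c$ for every rival, where
\[
e_c=\ell_{V_0}(c)-1\geq-1.
\]
For $c\in H$, the number $h_Y(c)$ is an integer linear form $L_c$ in the census of $Y$. Consider the cone of vectors $\xi\geq0$ that satisfy, for each $c\in H$,
\[
L_c(\xi)\geq0\ \text{ if }L_c(\nu)\geq0,\qquad L_c(\xi)\leq0\ \text{ if }L_c(\nu)<0.
\]
Let $\gamma_1,\ldots,\gamma_q$ generate its integer points. Up to renaming candidates, only finitely many such cones arise for our rule. So we may assume that $\sum_j|\gamma_j|\leq B$ for a constant $B$. Let $K=2(B+\Delta)$. If $y\leq K$, we guess $Y^*$. Otherwise, let $\theta=K/y<1$, write $\nu=\sum_j\lambda_j\gamma_j$ with integers $\lambda_j\geq0$, and put
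\[
\rho=\sum_j\lfloor\theta\lambda_j\rfloor\gamma_j.
\]
Then $0\leq\rho\leq\theta\nu$ and $K-B\leq|\rho|\leq K$. Define $x_v=1-\rho_\tau/\nu_\tau$ for each $v\in Y^*$ of type $\tau$, and $x_v=0$ for $v\in P-Y^*$. The census of $x$ is the integer vector $\nu-\rho$. We check each rival $c$.
\begin{itemize}
\item If $c\in H$ and $L_c(\nu)\geq0$, then $L_c(\rho)\geq0$, so $h_x(c)\leq L_c(\nu)\leq e_c$.
\item If $c\in H$ and $L_c(\nu)<0$, then all $L_c(\gamma_j)\leq0$, and some $j$ has $\lambda_j\geq1$ and $L_c(\gamma_j)\leq-1$. For this $j$ we have $\lambda_j-\lfloor\theta\lambda_j\rfloor\geq1$, so $h_x(c)\leq-1\leq e_c$.
\item If $c\notin H$, then passing from $Y^*$ to $x$ lowers the load of $p$ by at least $K-B$ and that of $c$ by at most $\theta y/2=K/2$. So $h_x(c)\leq e_c-\Delta$.
\end{itemize}
Guess $\nu-\rho$, which fixes $\ell_x(p)$, and apply Lemma~\ref{l:round} with $J_c=[\ell_x(p)-e_c+\Delta,\infty)$. The resulting $Y$ has $h_Y(c)\leq e_c$ for all rivals and has at least $y-K$ votes. Hence $P-Y$ is a solution of size at most $\OPT+K$.
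\end{proof}

\section{Inapproximability}

We now show that under every remaining rule it is $\NP$-hard to decide whether adding voters can succeed at all. We then turn to deleting voters.

\subsection{General Cases}

Let $g_X(c)=\score_X(p)-\score_X(c)$. A \emph{threshold system} consists of votes $W$ over candidates $C\ni p$, a proper subset $C'$ of the rivals, and a threshold $t_c$ for each $c\in C'$. Each threshold is written out as a sum of differences $\alpha_i-\alpha_j$. A collection $X\subseteq W$ \emph{satisfies} the system if $g_X(c)>t_c$ for all $c\in C'$. Rivals outside $C'$ are \emph{dummies}. The next lemma is a variant of~\cite[Lemma~4.7]{HHS14}.

\begin{lemma}\label{l:setup}
Given a threshold system with $\alpha_1>\alpha_m$, we can compute in polynomial time registered votes $V$ such that the solutions of $(C,V,W,p)$ are exactly the satisfying collections.
\end{lemma}
\begin{proof}
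Fix a dummy $z$. Take a vote with $z$ in position $i$ and another candidate $c$ in position $j$. Its $m$ cyclic shifts give all candidates the same score. Exchanging $c$ and $z$ in the unshifted vote transfers $\alpha_i-\alpha_j$ points from $z$ to $c$.

Use such blocks to transfer $t_c$ points to each $c\in C'$. Let $T$ be one more than the sum of $\card{W}$ and the number of blocks used so far. Transfer a further $T(\alpha_1-\alpha_m)$ points to each member of $C'\cup\{p\}$. Now each $c\in C'$ leads $p$ by exactly $t_c$, and no dummy can catch up with $p$ using votes from $W$.
\end{proof}

We use three observations about threshold systems.
\begin{description}
\item[Counting:] Suppose that every vote gives $c^+$, $p$, and $c^-$ the fixed values $\beta^+>\beta>\beta^-$. The thresholds $(k+1)(\beta-\beta^+)$ for $c^+$ and $(k-1)(\beta-\beta^-)$ for $c^-$ then say exactly that $\card{X}=k$.
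\item[Integer bounds:] For a top, bottom, or mixed rule, the differences $\alpha_i-\alpha_j$ are integers with greatest common divisor $1$. So we may impose $g_X(c)\geq t$ for any integer $t$ given in unary.
\item[Duality:] Negating the signature and reversing all votes turns $g$ into $g'=-g$. We have $g_X(c)>t_c$ exactly if $g'_{W-X}(c)>t_c-g_W(c)$. So satisfiability is equally hard for a signature and its negation.
\end{description}

One reduction handles almost all rules. Like the reductions in~\cite{HHS14}, it depends only on the order of the coefficients.

\begin{proposition}\label{p:general}
Let $\cale$ be a pure scoring rule that is neither two-valued nor almost constant with $r\leq4$. Then \uav\ is $\NP$-hard.
\end{proposition}
\begin{proof}
Let $r(m)$ be $m$ minus the largest multiplicity of a value among $s_1,\ldots,s_m$. This function is nondecreasing. If it never exceeded $4$, the most frequent value would be the same for all $m\geq9$, and $\cale$ would be almost constant with $r\leq4$. Hence for all large $m$ we have $r(m)\geq5$, and at least three values occur.

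Given a 3DM instance, take the least such $m\geq12k+24$. Let $\mu$ be a most frequent value. Set aside three positions with distinct values, one of them $\mu$, for $c^+$, $p$, and $c^-$. Set aside three more positions $\pi_1,\pi_2,\pi_3$ with values other than $\mu$. The value at $\pi_i$ occurs at most $m/2$ times. So at least $m/4\geq3k+6$ positions have larger values, or at least that many have smaller values. We can therefore give the elements distinct \emph{home} positions, avoiding the six set aside, so that the values at the homes of $D_i$ are all larger, or all smaller, than the value at $\pi_i$.

Let $v_0$ be a vote with $c^+$, $p$, and $c^-$ in their positions, each element at home, and dummies elsewhere. For each triple $(x_1,x_2,x_3)$, put into $W$ the vote obtained from $v_0$ by exchanging each $x_i$ with the dummy at $\pi_i$. Use $c^+$ and $c^-$ to force $\card{X}=k$.

If $x\in D_i$ lies in $j$ of the $k$ chosen triples, then
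\[
g_X(x)=k\,g_{\{v_0\}}(x)+j\delta_x,
\]
where $\delta_x\neq0$ is the value at the home of $x$ minus the value at $\pi_i$. If $\delta_x>0$, use the threshold $k\,g_{\{v_0\}}(x)$, which says that $j\geq1$. If $\delta_x<0$, use $k\,g_{\{v_0\}}(x)+2\delta_x$, which says that $j\leq1$. The sign of $\delta_x$ is constant on $D_i$, and the numbers $j$ sum to $k=\card{D_i}$ over $D_i$. So in either case the conditions say that every element of $D_i$ is used exactly once. Lemma~\ref{l:setup} completes the reduction.
\end{proof}

\subsection{Almost Constant Rules}

\begin{proposition}\label{p:mixed}
Let $\cale$ be mixed and not first-last. Satisfiability is $\NP$-hard for threshold systems in which every vote gives $p$ zero points. In particular, \uav\ is $\NP$-hard.
\end{proposition}
\begin{proof}
In such a system the constraints are upper bounds on the scores $\score_X(c)$. We reduce from 3DM.

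If $r\geq3$, choose three entries $\beta_1,\beta_2,\beta_3$ of the signature that include both signs. The vote for a triple $(x_1,x_2,x_3)$ gives $\beta_i$ to $x_i$ and the other entries to dummies. Require each $x\in D_i$ to have score at most $\beta_i$. This says that $x$ is used at most once if $\beta_i>0$, and at least once if $\beta_i<0$. As both signs occur, the constraints hold exactly if $k$ triples are chosen and each element is used once.

If $r=2$, by duality we may assume that the signature is $\{a,-b\}$ with $a>b>0$. Let $q=\lceil a/b\rceil\geq2$, and write $(c,c')$ for a vote that gives $a$ to $c$ and $-b$ to $c'$. Each triple $T=(x_1,x_2,x_3)$ becomes a candidate. It contributes the votes $(T,x_1)$, $(x_2,T)$, $(x_3,T)$, and $q-2$ copies of $(z,T)$, where $z$ is a dummy. Bound the scores by $-1$ on $D_1$, by $a$ on $D_2\cup D_3$, and by $0$ on the triples.

Since $(q-1)b<a$, choosing $(T,x_1)$ forces all $q$ other votes of $T$. The triples chosen in this way cover $D_1$ and use each element of $D_2\cup D_3$ at most once, so they solve the 3DM instance. Conversely, given a solution, choosing all votes of its triples satisfies the system because $a\leq qb$.
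\end{proof}

For top and bottom rules we use Minimum Vertex Cover on cubic graphs, which is APX-hard~\cite{AK00}. The second gadget below is modeled on a four-vote gadget of~\cite{HHS14}.

\begin{construction}\label{c:cover}
Let $G=(U,F)$ be a cubic graph with vertex cover number $\kappa$. Each edge is a candidate with \emph{demand} $1$. For each vertex $u$, with incident edges $e_1,e_2,e_3$, we create votes in one of two ways.
\begin{enumerate}
\item[(a)] Given $r\geq3$ weights, create one vote that marks $e_1,e_2,e_3$ and $r-3$ new dummies.
\item[(b)] Given two integer weights $a>b$, add a candidate $u$ with demand $b+1$ and a candidate $u'$ with demand $1$. Create the votes $[e_1,u]$, $[e_2,u]$, $[e_3,u']$, and $[u,u']$, where $[c,c']$ marks $c$ with $a$ and $c'$ with $b$.
\end{enumerate}
A \emph{cover} is a collection of these votes whose load on each candidate is at least its demand.
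\end{construction}

\begin{lemma}\label{l:cover}
The minimum size of a cover is $\kappa$ in (a) and $\card{F}+\kappa$ in (b). From a cover that exceeds this size by $j$, we can efficiently obtain a vertex cover of size at most $\kappa+j$. Both claims remain true if we allow extra votes that each mark at most one candidate with a demand.
\end{lemma}
\begin{proof}
In (a), replace each extra vote that marks an edge by the vote of an endpoint, and drop the other extra votes. Covers then correspond to vertex covers.

In (b), let $T$ be a vertex cover. Take $[u,u']$ for $u\in T$, and the other three votes of $u$ for $u\notin T$. No edge is marked twice. Adding one vote for each unmarked edge gives a cover of size $\card{F}+\card{T}$.

Conversely, let $X$ be a cover. Let $T$ contain each vertex $u$ for which some vote in $X$ marks $u$ or $u'$ but no edge. For $u\notin T$, the demands of $u$ and $u'$ force all three votes of $u$ that mark edges. So if $i$ edges have no endpoint in $T$, each of them is marked at least twice, and $\card{X}\geq\card{F}+\card{T}+i$. Adding one endpoint of each of these edges to $T$ gives a vertex cover of size at most $\card{X}-\card{F}$.
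\end{proof}

\begin{proposition}\label{p:four}
Let $\cale$ be a top or bottom rule with $r=4$. If $\cale$ is not simple, then \uav\ is $\NP$-hard. If $\cale$ is exceptional, then Exact Matching reduces to \uav\ in polynomial time.
\end{proposition}
\begin{proof}
By duality and Lemma~\ref{l:setup}, it suffices to build threshold systems for a bottom rule. In both systems, $c^+$ is a candidate that no vote marks.

Suppose that $\cale$ is not simple. Its weights $w_1\geq w_2\geq w_3\geq w_4$ then satisfy $w_1>w_3$ and $w_2>w_4$. Given a cubic graph and a number $j\leq\card{U}$, apply Construction~\ref{c:cover}(b) with $a=w_2$ and $b=w_4$. Let every vote also mark $p$ with $w_3$ and $c^-$ with $w_1$. Force $\card{X}=k$, where $k=\card{F}+j$. For a candidate $c$ with demand $d$, require $g_X(c)\geq d-kw_3$, which says that $\ell_X(c)\geq d$. There are $4\card{U}\geq k$ votes, and supersets of covers are covers. So by Lemma~\ref{l:cover}, the system is satisfiable exactly if $\kappa\leq j$.

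Suppose that $\cale$ is exceptional, with distinct weights $a$ and $b$, where $a>2b$. Let $w$ be the repeated weight. Consider a graph on $2k$ vertices, in which we seek a perfect matching with $k_1$ red and $k_2=k-k_1$ blue edges. The vertices and the two colors become candidates. Each edge becomes a vote that marks $p$ with $b$, its color with $a$, and both endpoints with $w$. If $X$ has $x_1$ red and $x_2$ blue edges, we can use $c^+$, the colors, and the vertices to require
\[
-b\card{X}\geq-bk,\qquad ax_i-b\card{X}\geq ak_i-bk\quad(i=1,2),\qquad w\deg_X(u)-b\card{X}\geq w-bk.
\]
The first condition gives $\card{X}\leq k$. The two color conditions add up to $(a-2b)(\card{X}-k)\geq0$. Hence $\card{X}=k$, and so $x_i=k_i$ and every vertex is covered. Thus $X$ is a matching of the required kind. Conversely, such a matching meets all conditions with equality.
\end{proof}

We can now prove our main result.

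\begin{theorem}[Dichotomy for adding voters]\label{t:adding}
Let $\cale$ be a pure scoring rule.
\begin{enumerate}
\item If $\cale$ is two-valued, first-last, or simple but not exceptional, then \optav\ has a deterministic $O(\log m)$-approximation algorithm.
\item If $\cale$ is exceptional, then \optav\ has a randomized $O(1)$-approximation algorithm. It has a deterministic one if Exact Matching is in $\PP$, and it is inapproximable otherwise.
\item In all other cases, \uav\ is $\NP$-complete, and \optav\ is inapproximable unless $\PP=\NP$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~1 follows from Proposition~\ref{p:known} and Theorem~\ref{t:add-alg}. Part~2 follows from Theorem~\ref{t:add-alg} and Proposition~\ref{p:four}. For the randomized algorithm, we answer the oracle queries using~\cite{MVV87}, with the error probability reduced by repetition.

In Part~3, membership in $\NP$ is clear. Proposition~\ref{p:general} applies unless $\cale$ is almost constant with $r\leq4$. In that case $\cale$ is either mixed, and Proposition~\ref{p:mixed} applies, or a top or bottom rule with $r=4$ that is not simple, and Proposition~\ref{p:four} applies.
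\end{proof}

Lemma~\ref{l:cover} also shows that the constant ratios in Theorems~\ref{t:add-alg} and~\ref{t:del-alg} cannot in general be improved to approximation schemes.

\begin{proposition}
Suppose that the weights of $\cale$ are neither $\{1\}$ nor $\{1,1\}$. Then \optav\ is APX-hard if $\cale$ is a bottom rule, and \optdv\ is APX-hard if $\cale$ is a top rule.
\end{proposition}
\begin{proof}
Use Construction~\ref{c:cover}(a) if $r\geq3$, and (b) if $r=2$. Under a bottom rule, $g_X(c)=\ell_X(c)$ for these votes. So Lemma~\ref{l:setup} gives an instance whose solutions are the covers.

Under a top rule, add extra votes, each marking one existing candidate and otherwise new dummies. Choose them so that $p$ has score $2S$ and each candidate with demand $d$ has score $2S+d-1$. This is possible by completing the marks on $p$ and on each such candidate to two copies of the signature, plus one more mark of weight $b$ on each $u$ in (b). Every dummy has score at most $S$. Deleting a cover is a solution, and the votes deleted by any solution meet all demands.

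Since $\card{F}\leq3\kappa$, Lemma~\ref{l:cover} shows that both constructions are L-reductions.
\end{proof}

\subsection{Voter Deletion}

Here the chair may delete the very votes that set up the scores. Hemaspaandra and Schnoor~\cite{HS16} protect such votes under the rules $(a,0,\ldots,0,-b)$ by chains of forced deletions. We adapt their idea to all mixed rules and use it to create a gap.

\begin{theorem}[Dichotomy for deleting voters]\label{t:deleting}
Let $\cale$ be almost constant with a nonempty signature. If $\cale$ is a top rule, a bottom rule, or first-last, then \optdv\ has a deterministic $O(1)$-approximation algorithm. Otherwise, it has no $N^{1-\varepsilon}$-approximation algorithm for any $\varepsilon>0$, unless $\PP=\NP$.
\end{theorem}
\begin{proof}
The algorithms are those of Proposition~\ref{p:known} and Theorem~\ref{t:del-alg}. For the lower bound, take a system from Proposition~\ref{p:mixed}, with votes $W$ and constraints $\score_X(c)\leq u_c$. Give its dummies bounds so large that they always hold. We call the rivals of the system \emph{old}. Let $\eta$ be the size of the system with its bounds in unary, and let $M=\eta^{\lceil3/\varepsilon\rceil}$.

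Let $A$ be the largest entry of the signature, and let $\sigma=2A$. The entries have both signs and greatest common divisor $1$. So every integer $y$ is a sum of $O(|y|+1)$ entries, and every $y\geq0$ is a sum of at most $y/A+O(1)$ entries. To \emph{pay} $y$ to a candidate means to create one vote per summand, giving that summand to the candidate. The votes with positive summands are called \emph{locked}. In all new votes, entries that we do not assign go to fresh dummies, each of which has score at most $A<\sigma$.

The election contains $W$, two votes that give $A$ to $p$, and a payment of $\sigma-1-u_c$ to each old rival $c$. These payments form level $0$, which has $O(\eta)$ votes. We now add new candidates, called \emph{guards}, and $O(\eta M)$ votes that give $0$ to $p$ and to all old rivals. We ensure that every guard has score less than $\sigma$, and that
\begin{equation}\label{e:lock}
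\text{a solution that deletes a locked vote of level $0$ has size at least $M$.}
\end{equation}
Note that the score of $p$ is at most $\sigma$ after any deletions. There are three cases.

\emph{Case 1: Some negative entry $-B$ has $B\neq A$.} Let $\lambda=B/A$. For $i=1,\ldots,L$, let every locked vote of level $i-1$ give $-B$ to a guard $z_i$, and let level $i$ be the payment that brings $z_i$ to score $\sigma-1$. The level sizes satisfy $n_i\leq\lambda n_{i-1}+O(1)$. If a solution deletes $x_i$ locked votes of level $i$, then $z_i$ ends with at least $\sigma-1+Bx_{i-1}-Ax_i$ points. Hence $x_i\geq\lambda x_{i-1}$.

If $\lambda<1$, take $L=M$. Then $n_i=O(\eta)$, and $x_0\geq1$ implies $x_i\geq1$ for all $i$. If $\lambda>1$, take $L=\lceil\log_\lambda M\rceil$. Then $n_i=O(\eta\lambda^i)$, and $x_0\geq1$ implies $x_L\geq M$.

\emph{Case 2: The entry $-A$ occurs at least twice.} Proceed as in Case~1 with two guards per level. Each locked vote of the previous level gives $-A$ to both, and each guard gets its own payment. The same analysis applies with $\lambda=2$.

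\emph{Case 3: The only negative entry is a single $-A$.} Since $\cale$ is not first-last, there is a second positive entry $A'\leq A$. Let $q$ be the number of locked votes of level $0$. By padding a payment with summands $A$ and $-A$, we may assume that $q\geq A$. Let these votes give $-A$ to $z_1$. For $i=1,\ldots,2M$, level $i$ has $q$ locked votes, each giving $A$ to $z_i$ and $-A$ to $z_{i+1}$. For $1\leq i<2M$, let $\lceil A/A'\rceil$ votes of level $i+1$ also give $A'$ to $z_i$.

The score of $z_i$ then lies in $[\sigma-A,\sigma-1]$ for $i<2M$, and the last two guards have score at most $0$. So for $i<2M$, deleting a locked vote of level $i-1$ forces a deletion on level $i$ or $i+1$. This proves~\eqref{e:lock}.

If $X$ satisfies the system, then deleting $W-X$ is a solution of size at most $\eta$. Conversely, suppose that a solution deletes no locked vote of level $0$. Each old rival $c$ then keeps at least $\sigma-1-u_c$ points from its payment, so the kept part of $W$ satisfies the system. By~\eqref{e:lock}, an unsatisfiable system therefore has no solution of size less than $M$.

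Finally, $N=O(\eta M)$. For a satisfiable system, an $N^{1-\varepsilon}$-approximation returns a solution of size $O(\eta^2M^{1-\varepsilon})$, which is less than $M$ for large $\eta$. It would thus decide satisfiability.
\end{proof}

The lower bound cannot be raised to inapproximability for all of these rules. Under $(2,0,\ldots,0,-1)$, if some vote ranks $p$ first, then keeping only that vote is a solution. If no vote does, then $p$ never has a positive score while the scores have a nonnegative sum, so there is no solution. Borda, with scoring vector $(m-1,\ldots,1,0)$, is harder.

\begin{proposition}
If $\cale$ is Borda, then \optdv\ is inapproximable unless $\PP=\NP$.
\end{proposition}
\begin{proof}
It is $\NP$-hard to decide whether some subcollection of given votes makes $p$ beat every rival by a strict majority~\cite{CCF12,BCLN25}. Take such an instance, with rivals $c_1,\ldots,c_q$. We may assume that no vote ranks $p$ first, so a successful subcollection has at least two votes.

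Replace each vote $v$ as follows. Put $p$ in position $q+1$. Put $c_i$ in position $q+1-i$ if $v$ prefers $c_i$ to $p$, and in position $q+1+i$ otherwise. Fill the remaining $q$ of the first $2q+1$ positions with dummies belonging to $v$. The dummies of all other votes come last.

In any subcollection, the Borda lead of $p$ over $c_i$ is $i$ times its original pairwise margin. A dummy gains at most $q$ points on $p$ in its own vote and loses at least $q+1$ in every other vote. So the two instances have the same successful subcollections.
\end{proof}

Theorem~\ref{t:adding} covers all pure scoring rules, and so does the decision dichotomy for deletion~\cite{HS16}. Our last result shows that the approximability of deletion has no such gap over all pure scoring rules. Say that $f$-approximation is \emph{$\NP$-hard} if some polynomial-time oracle machine decides SAT whenever its queries are answered validly. A valid answer is an $f$-approximate solution, or a correct report that there is no solution.

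\begin{theorem}\label{t:ladner}
If $\PP\neq\NP$, then there is a pure scoring rule $\cale$ such that \optdv\ has no $\sqrt N$-approximation algorithm, and yet $(1+\log_2N)$-approximation is not $\NP$-hard.
\end{theorem}
\begin{proof}
We use Ladner's delayed diagonalization~\cite{Lad75}. Make one list of all clocked polynomial-time algorithms and oracle machines. A \emph{witness} against an algorithm is a solvable instance on which it does not return a $\sqrt N$-approximate solution. A witness against an oracle machine is a formula, together with valid $(1+\log_2N)$-approximate answers to the queries, on which the machine errs. A witness involves finitely many terms of the rule's sequence and can be checked by brute force.

Consider the process that goes through the list, searches exhaustively for a witness against the current machine, and moves on when it finds one. Let $(s_1,s_2,s_3)=(2,0,0)$. For $m\geq4$, run the process for $m$ steps, stopping early if it needs a term $s_j$ with $j\geq m$. Let $s_m=1$ if the current machine is an algorithm, and $s_m=0$ if it is an oracle machine. This defines a pure scoring rule.

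Suppose that the process stays at some machine forever, so that there is no witness against it. If it is an algorithm, the sequence is eventually $1$. The rule is then mixed, with at least two negative entries, and the algorithm contradicts Theorem~\ref{t:deleting}. If it is an oracle machine, the sequence is eventually $0$, and the rule is a top rule. Theorem~\ref{t:del-alg}, with brute force for bounded $N$, then supplies valid answers in polynomial time, and so SAT is in $\PP$. Both cases are impossible, so there is a witness against every machine.
\end{proof}

\section{Related Work}\label{s:related}

The closest classifications are the decision dichotomies for adding voters~\cite{HHS14} and deleting voters~\cite{HS16}. They extend Lin's results on $k$-approval and $k$-veto~\cite{Lin12} to all pure scoring rules, in the nonunique-winner model. They concern control within a given budget, and do not determine what a chair who may exceed it can do.

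Brelsford~\cite{Bre07} began the study of approximation for control. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH15} gave constant-factor approximations for weighted voter control under $k$-approval and $k$-veto, which are the top and bottom rules with equal weights. Bui et al.~\cite{BCLN25} treated plurality, approval, and Condorcet, and we follow them in deriving inapproximability from unlimited control. Schierreich and Sornat~\cite{SS26} recently proved tight approximation bounds for candidate control under two participatory budgeting rules.

Adding an unlimited number of voters also arises when one asks whether a candidate has a positive probability of winning under random turnout. In that setting, Imber and Kimelfeld~\cite{IK21} showed that the question is easy for two-valued rules, and hard for Borda and for the rules $(2,\ldots,2,1,\ldots,1,0,\ldots,0)$ with fixed positive numbers of twos and zeros, other than first-last. Up to the winner model, these hardness results are special cases of Theorem~\ref{t:adding}.

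Fitzsimmons and Hemaspaandra~\cite{FH22} connected control with Exact Matching. They showed that the decision problem for replacing voters under first-last is equivalent to the bipartite case. Our equivalence concerns general graphs and the existence of any approximation for adding voters.

\section{Conclusion}

We determined, for every pure scoring rule, whether constructive control by adding unweighted voters can be approximated. For one family the deterministic answer is equivalent to the status of Exact Matching. For deleting voters we classified the almost constant rules and showed that intermediate cases exist beyond them, unless $\PP=\NP$. Rules that are equally resistant in the classical sense range from being solvable within a constant number of votes to admitting no approximation.

Several questions remain. Theorem~\ref{t:ladner} uses a rule whose shape changes very slowly, so a dichotomy for deletion might still hold under a growth condition. We have not settled deletion under the Dowdall rule $(1,1/2,\ldots,1/m)$, for example. The exponents of our running times depend on the weights, and it would be useful to know whether this dependence can be moved into a constant factor. Finally, our lower bounds carry over to weighted voters, but our rounding arguments do not.

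\end{document}
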